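# Exact Semidefinite Representation of Quadratic Programs over Truncated Cones: A Characterization of Second-Order Cones of Dimension at Least Four

Claude

*Autonomous unpublished manuscript*

**Abstract** Jin, Tian, Deng, Fang and Xing gave an exact semidefinite representation of nonconvex quadratic programming over a second-order cone whose radius is confined to an interval. We strengthen their theorem to a characterization. Let $\mathcal K$ be a full-dimensional closed convex cone whose dimension modulo its lineality space is at least four. Let $a$ be a nonzero vector of the dual cone, and let $0\le l<u\le\infty$. We prove that the cone of nonnegative quadratic functions over $\{v\in\mathcal K\mid l\le a^Tv\le u\}$ is semidefinite representable if and only if $\mathcal K$ is linearly isomorphic to the product of a second-order cone and a linear space. No smoothness or symmetry of $\mathcal K$ is assumed, and representations of any finite size are allowed. In particular, for $n\ge3$, a norm on $\mathbb R^n$ can replace the Euclidean norm only if it comes from an inner product. The dimension bound is sharp.

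**Keywords** Linear conic program · Semidefinite representation · Nonconvex quadratic program · Second-order cone · Sum of squares

## 1 Introduction

Consider the problem

$$\inf\ v^TA_0v+2b_0^Tv+c_0\quad\text{s.t.}\quad v\in\mathcal F,\tag{1}$$

where $\mathcal F\subseteq\mathbb R^N$ is nonempty and closed, and $A_0$ is any member of the space $\mathcal S^N$ of symmetric matrices. Following Sturm and Zhang [17], let

$$\mathcal H_{\mathcal F}=\operatorname{cl}\{(t,tv)\mid t>0,\ v\in\mathcal F\},\qquad \mathcal D^*_{\mathcal F}=\Big\{\sum_i w_iw_i^T\ \Big|\ w_i\in\mathcal H_{\mathcal F}\Big\}.$$

The dual $\mathcal D_{\mathcal F}$ of the second cone consists of the quadratic functions that are nonnegative on $\mathcal F$. The value of (1) is the infimum of a linear function over $\{U\in\mathcal D^*_{\mathcal F}\mid U_{11}=1\}$.

A convex set is *semidefinite representable* if it is a linear image of an affine section of a positive semidefinite cone. This covers every finite system of linear, second-order cone and semidefinite constraints with auxiliary variables. A representation of $\mathcal D^*_{\mathcal F}$ turns (1) into a semidefinite program for all objectives at once.

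Representations are known for an ellipsoid with one linear constraint [17], with two parallel ones [6], and with any number of non-intersecting ones [8]. They are also known for polytopes of dimension at most three [1]. Jin et al. [11, Theorems 1 and 2] obtained one for the cone $\mathcal{SOC}(n)=\{(r,x)\in\mathbb R\times\mathbb R^n\mid\|x\|\le r\}$ with bounds $l\le r\le u$ and additional free variables.

In the negative direction, Scheiderer [16] found the first convex semialgebraic sets that are not semidefinite representable. Bodirsky, Kummer and Thom [5] proved that the copositive cone of order at least five is such a set. Nishijima [13] extended this to copositivity over symmetric cones of rank at least five, by finding the ordinary copositive cone as a slice. That argument uses a five-dimensional orthant section, which a truncated cone over a smooth strictly convex body does not have.

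This paper treats the domains

$$\mathcal F=\{v\in\mathcal K\mid l\le a^Tv\le u\},\qquad 0\le l<u\le\infty,\tag{2}$$

where $\mathcal K$ is any full-dimensional closed convex cone and $a\in\mathcal K^*\setminus\{0\}$. Call $\dim\mathcal K-\dim(\mathcal K\cap-\mathcal K)$ the *pointed dimension* of a convex cone $\mathcal K$. We prove the following.

- If the copositive cone over a closed convex cone is semidefinite representable, then every proper face of that cone with pointed dimension at least four is isomorphic to a second-order cone times a linear space (Theorem 1).
- If $\mathcal K$ in (2) has pointed dimension at least four, then $\mathcal D^*_{\mathcal F}$ is semidefinite representable if and only if $\mathcal K$ is such a product. In that case one formula holds for all $a$, $l$ and $u$ (Theorem 2).

The sufficiency in Theorem 2 comes from [11], with a limit argument for vectors $a$ on the relative boundary of $\mathcal K^*$. The necessity is our main contribution. Its proof uses the link between representations and sums of squares [5, 10, 16], and the rescaling of convex bodies at boundary points, which goes back to Benzécri [2]. The new ingredients are two explicit polynomials. One excludes curved edges and junctions. The other forces every positively curved part of the boundary to lie on a quadric.

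Section 2 develops these tools, Sect. 3 proves the theorems, and Sect. 4 concludes.

## 2 Notations and Properties

We write $M\bullet U=\operatorname{tr}(MU)$ and $s_+=\max\{s,0\}$, and $e_1$ is the first unit vector. A convex body is a compact convex set with nonempty interior. For a closed cone $\mathcal C$, not necessarily convex, let

$$\mathcal{HD}_{\mathcal C}=\{M\mid w^TMw\ge0\ \ \forall w\in\mathcal C\},\qquad\mathcal{HD}^*_{\mathcal C}=\Big\{\sum_iw_iw_i^T\ \Big|\ w_i\in\mathcal C\Big\}.$$

These cones are closed and mutually dual [11, 17]. Duality preserves semidefinite representability [12, Chap. 3], so either both are representable or neither is. In the first case we call $\mathcal C$ *liftable*. This property is invariant under linear isomorphisms.

For closed sets, $G_k\to G$ means that each point of $G$ is a limit of points $w_k\in G_k$, and that every cluster point of a sequence $w_k\in G_k$ lies in $G$. Standard facts about semialgebraic sets can be found in [4].

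### 2.1 Properties of Liftable Cones

Let $\mathcal P$ be a family of real functions on a set $X$. An *SOS space* for $\mathcal P$ is a finite-dimensional space $V$ of real functions on $X$ such that every member of $\mathcal P$ is a sum of squares of elements of $V$. No regularity of these functions is required.

The first lemma is a form of known results [10, 16].

**Lemma 1** *A closed cone $\mathcal C$ is liftable if and only if the quadratic forms that are nonnegative on $\mathcal C$ have an SOS space on $\mathcal C$.*

*Proof* ["If" part] Let the entries of $g$ span an SOS space. Then $M\in\mathcal{HD}_{\mathcal C}$ if and only if some $Z\succeq0$ satisfies $w^TMw=g(w)^TZg(w)$ for all $w\in\mathcal C$. These equations define a linear subspace of pairs $(M,Z)$, so they give a semidefinite representation.

["Only if" part] Let $\mathcal{HD}^*_{\mathcal C}=\pi(\mathcal A\cap\mathcal S^D_+)$, with $\pi$ linear and $\mathcal A$ affine. After passing to a face of $\mathcal S^D_+$, we may assume that $\mathcal A$ contains a positive definite matrix. For each $w\in\mathcal C$, choose $Y(w)\in\mathcal A\cap\mathcal S^D_+$ with $\pi(Y(w))=ww^T$.

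If $M\in\mathcal{HD}_{\mathcal C}$, the minimum of $M\bullet\pi(Y)$ over $\mathcal A\cap\mathcal S^D_+$ is zero. Strong duality gives $Z\succeq0$ with $M\bullet\pi(Y)=Z\bullet Y$ on $\mathcal A$. Hence $w^TMw=\|Z^{1/2}Y(w)^{1/2}\|_F^2$, and the entries of $Y(w)^{1/2}$ span an SOS space. □

SOS spaces survive limits. The argument is analogous to the lower semicontinuity of the positive semidefinite rank [9].

**Lemma 2** *Let $V_k$ be spaces of functions on $X$ of dimension at most $D$. Let $\mathcal P$ consist of all pointwise limits $f=\lim f_k$, where $f_k$ is a sum of squares from $V_k$.*

*(i) $\mathcal P$ has an SOS space.*

*(ii) If $V_k$ is spanned by $g_1^k,\dots,g_D^k$, and these converge pointwise to linearly independent functions $g_1,\dots,g_D$, then the $g_i$ span an SOS space for $\mathcal P$.*

*Proof* Fix a free ultrafilter on $\mathbb N$. Let $V$ be the space of limits, along this ultrafilter, of pointwise bounded sequences $h_k\in V_k$. The determinant of the values of any $D+1$ elements of $V$ at any $D+1$ points is a limit of zeros. Thus $\dim V\le D$.

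Each $f_k$ can be written as $\sum_{i=1}^Dh_{ik}^2$ with $h_{ik}\in V_k$. Since $|h_{ik}|\le\sqrt{f_k}$, we can pass to the limit, which proves (i).

For (ii), choose points $p_1,\dots,p_D$ such that the matrix $(g_i(p_j))$ is invertible. Evaluation at these points shows that a pointwise bounded sequence $\sum_ic_{ik}g_i^k$ has bounded coefficients. Hence $V\subseteq\operatorname{span}\{g_i\}$. □

**Lemma 3** *Let $\mathcal C$ be a liftable cone.*

*(i) If a quadratic form $q$ is nonnegative on $\mathcal C$, then $\mathcal C\cap\{q=0\}$ is liftable. In particular, so is every section of $\mathcal C$ by a linear subspace.*

*(ii) If $\mathcal C_k$ are images of $\mathcal C$ under invertible linear maps and $\mathcal C_k\to\mathcal C_\infty$, then $\mathcal C_\infty$ is liftable.*

*Proof* (i) If $q(w)=w^TMw$, then $\mathcal{HD}^*_{\mathcal C\cap\{q=0\}}=\{U\in\mathcal{HD}^*_{\mathcal C}\mid M\bullet U=0\}$.

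(ii) Lemma 1 provides SOS spaces of the same dimension on all the $\mathcal C_k$. Let $f$ be a quadratic form that is nonnegative on $\mathcal C_\infty$. Let $\delta_k\ge0$ be the least number for which $f_k=f+\delta_k\|\cdot\|^2$ is nonnegative on $\mathcal C_k$. Compactness of the unit sphere gives $\delta_k\to0$.

For $w\in\mathcal C_\infty$, let $\pi_k(w)$ be a nearest point of $\mathcal C_k$. Then $f_k\circ\pi_k\to f$ pointwise, and Lemmas 2 and 1 finish the proof. □

Call a nonempty closed convex set $G$ *admissible* if $\mathcal H_G\times\mathbb R_+=\mathcal H_{G\times\mathbb R_+}$ is liftable.

**Lemma 4** *If $G_k$ are images of an admissible set under invertible affine maps and $G_k\to G\ne\emptyset$, then $G$ is admissible.*

*Proof* By Lemma 3(ii), it suffices to show that $\mathcal H_{G_k}\to\mathcal H_G$. Each point of $\mathcal H_G$ is a limit of points of $\mathcal H_{G_k}$, because this holds on the dense subset $t>0$.

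Conversely, let $(t,x)=\lim t_k(1,x_k)$ along a subsequence, with $t_k>0$ and $x_k\in G_k$. Choose $p_k\in G_k$ converging to some $p\in G$. For $s>0$, the points $(t_kx_k+sp_k)/(t_k+s)\in G_k$ converge, so $(t,x)+s(1,p)\in\mathcal H_G$. Now let $s\to0$. □

### 2.2 Some Useful Results

The next lemma combines Scheiderer's rescaling at a generic point [16] (see also [3]) with the fractional powers of [5, Theorem 3.15].

**Lemma 5** *Let $\mathcal P$ be a family of polynomials of bounded degree in $(x,\tau)\in\mathbb R^m\times\mathbb R^p$. Suppose that it is closed under the substitutions $x\mapsto\lambda x+\xi$ and $\tau_i\mapsto\lambda\tau_i$, for all $\lambda>0$, $\xi\in\mathbb R^m$ and $i$. If $\mathcal P$ has an SOS space on $X=\mathbb R^m\times(0,\infty)^p$, then, for some integer $d\ge1$, each member of $\mathcal P$ is a sum of squares of polynomials in $x,\tau_1^{1/d},\dots,\tau_p^{1/d}$.*

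*Proof* We first make the SOS space semialgebraic. Let the entries of $g$ span it, and let $L$ be the span of $\mathcal P$. Choose a basis $Z_1,\dots,Z_r$ of the space of symmetric matrices $Z$ with $g^TZg\in L$, and put $f_j=g^TZ_jg$. The semialgebraic set

$$\{(w,y)\mid w\in X,\ y^TZ_jy=f_j(w),\ j=1,\dots,r\}$$

projects onto $X$, so it has a semialgebraic section $y=\tilde g(w)$. Every identity $f=g^TZg$ with $f\in\mathcal P$ remains true for $\tilde g$. Thus we have an SOS space $V$ of semialgebraic functions.

Next we treat $\tau_1$, and denote the other variables by $w$. By Puiseux's theorem, each $h\in V$ has an expansion

$$h(\tau_1,w)=\sum_{j\ge j_0}h_j(w)\,\tau_1^{j/d},\qquad0<\tau_1<\delta(w).$$

Here $d$ and $j_0$ can be chosen independently of $w$, since $h(\cdot,w)$ satisfies a nonzero polynomial equation of bounded degree. The $h_j$ are semialgebraic, being given by successive limits.

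Define the order of $h$ as the least $j$ with $h_j\not\equiv0$, or $\infty$ if there is none. Choose a basis of $V$ adapted to the filtration by order. Its elements $g_i$ of finite order $j_i$ have linearly independent leading terms $\hat g_i$, and

$$k^{j_i/d}g_i(\tau_1/k,w)\to\hat g_i(\tau_1,w).$$

Let $f\in\mathcal P$. Since $f(k\tau_1,w)\in\mathcal P$, the function $f$ is a sum of squares of functions $h(\tau_1/k,w)$ with $h\in V$. Delete the basis elements of infinite order from these squares. At any fixed point this changes nothing once $k$ is large. By Lemma 2(ii), the $\hat g_i$ span an SOS space for $\mathcal P$.

Repeat this for $\tau_2,\dots,\tau_p$. We obtain an SOS space spanned by finite sums $\sum_\alpha\tau^\alpha h_\alpha(x)$, with $\alpha\in\mathbb Q^p$ and $h_\alpha$ semialgebraic.

Choose a point $\xi$ near which all the $h_\alpha$ are analytic. Apply the same argument to the Taylor expansion at $\xi$, using the substitution $x\mapsto\xi+x/k$. The leading terms are now polynomials in $x$ and the $\tau_i^{\pm1/d}$, for a common $d$. Negative powers cannot occur in the representation of a polynomial, because the terms of lowest order in a sum of squares do not cancel. □

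We shall contradict this conclusion with two polynomials. In the second, $\mathbb R^2$ is identified with $\mathbb C$ through $\zeta=x_1+ix_2$.

**Lemma 6** *The polynomials*

$$\begin{aligned}F_1(z,\sigma,\tau)&=(z^2-1-\tau)^2+2\tau+\sigma^2+2\sigma(1-z),\\ F_2(\zeta,\tau)&=|\zeta|^4-2\operatorname{Re}\zeta^3+(1-3\tau)|\zeta|^2+4\tau^2+4\tau\end{aligned}$$

*are nonnegative for $z\in\mathbb R$, $\zeta\in\mathbb C$ and $\sigma,\tau\ge0$. For no $d\ge1$ is $F_1$ a sum of squares in $\mathbb R[z,\sigma^{1/d},\tau^{1/d}]$, or $F_2$ a sum of squares in $\mathbb R[x_1,x_2,\tau^{1/d}]$.*

*Proof* For $z\le1$, every term of $F_1$ is nonnegative. For $z>1$, put $\mu=z^2-1$. Then

$$(\mu-\tau)^2+2\tau=\mu^2+2\tau(1-\mu)+\tau^2=(\mu-1-\tau)^2+2\mu-1.$$

This is at least $\mu^2$ when $\mu\le1$, and at least $\mu$ when $\mu\ge1$. In both cases it is at least $(z-1)^2$. Hence $F_1\ge(\sigma+1-z)^2\ge0$.

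Suppose that $F_1=\|g\|^2$. Then $g=g_2z^2+g_1z+g_0$, where the $g_j$ are vector polynomials in $\sigma^{1/d}$ and $\tau^{1/d}$. At $z=\sqrt{1+\tau}$ we get

$$4(1+\tau)\|g_1\|^2=\|g(z)-g(-z)\|^2\le2F_1(z)+2F_1(-z)=4(2\tau+\sigma^2+2\sigma).$$

For fixed $\sigma$, the polynomial $g_1$ is therefore bounded in $\tau$, so it does not depend on $\tau$. Letting $\tau\to\infty$ gives $\|g_1\|^2\le2$, so $g_1$ is constant. Setting $\sigma=\tau=0$ gives $g_1=0$. Then $F_1$ would be even in $z$, which it is not.

For $F_2$, put $\rho=|\zeta|$. Then

$$F_2=(\rho^2-\rho-2\tau)^2+\tau(\rho-2)^2+2(\rho^3-\operatorname{Re}\zeta^3)\ge0.$$

With $\omega=e^{2\pi i/3}$, it vanishes at $\zeta=\rho\omega^j$, $j=0,1,2$, both for $(\rho,\tau)=(1,0)$ and for $(\rho,\tau)=(2,1)$.

Suppose that $F_2=\|g\|^2$. Then

$$g=p\zeta^2+\bar p\bar\zeta^2+p_0|\zeta|^2+w\zeta+\bar w\bar\zeta+w_0,$$

where the coefficients are vector polynomials in $\tau^{1/d}$. The part of $g$ of degree two in $x$ has norm $|\zeta|^2$. It is bounded in $\tau$, so $p$ does not depend on $\tau$. Comparing the coefficients of $\zeta^3$ gives $2p^Tw=-1$.

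For each of the two pairs $(\rho,\tau)$ above,

$$0=\sum_{j=0}^2\omega^{-j}g(\rho\omega^j,\tau)=3(\rho w+\rho^2\bar p).$$

Hence $2\rho\|p\|^2=1$ for both $\rho=1$ and $\rho=2$, a contradiction. □

**Lemma 7** *None of the following sets $G\subseteq\mathbb R^3$ is admissible:*

*(i) $\mathbb R^3_+$;*

*(ii) $\{(s,z,y)\mid y\ge z^2,\ s\le0\}$;*

*(iii) $\{(s,z,y)\mid y\ge z^2+\kappa s^2+c\,s_+^\beta\}$, where $\kappa\ge0$, $c>0$ and $\beta>1$.*

*Proof* In case (i), $\mathcal H_G\times\mathbb R_+=\mathbb R^5_+$, and the cone of copositive matrices of order five is not semidefinite representable [5, Corollary 3.18].

In case (ii), put $\kappa=0$. In cases (ii) and (iii), the form $ty-z^2-\kappa s^2$ is nonnegative on $\mathcal H_G$, and its zero set there is

$$\mathcal Z_\kappa=\{(t,s,z,y)\mid t,y\ge0,\ s\le0,\ ty=z^2+\kappa s^2\}.$$

For $t>0$ this is immediate. For $t=0$ it holds because the recession cone of $G$ is $\{z=0,\ y\ge0,\ s\le0,\ \kappa s=0\}$.

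Suppose that $G$ is admissible. By Lemma 3(i), $\mathcal Z_\kappa\times\mathbb R_+$ is liftable. Stretching $s$ gives the cones $\mathcal Z_{\kappa/k^2}\to\mathcal Z_0$, so $\mathcal Z_0\times\mathbb R_+$ is liftable as well.

Set $t=1$ and $\sigma=-s$. Consider the polynomials $q(z,z^2,\sigma,\tau)$, with $\deg q\le2$, that are nonnegative for $\sigma,\tau\ge0$. By Lemma 1 they have an SOS space. This family satisfies the hypotheses of Lemma 5 and contains $F_1$, contradicting Lemma 6. □

We also need two published results. The first is the classical theorem of Maschke, Pick and Berwald. The second is Puiseux's theorem with a parameter.

**Lemma 8** [14, Chap. II] *Let $S\subset\mathbb R^3$ be a connected analytic surface of positive Gaussian curvature. Near each of its points, write it in affine coordinates as $y=\|x\|^2+c(x)+O(\|x\|^4)$, with $c$ a cubic form. If $c$ is always divisible by $\|x\|^2$, that is, if the Fubini–Pick form vanishes, then $S$ lies on a quadric.*

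Such a quadric is an ellipsoid, an elliptic paraboloid or a two-sheeted hyperboloid. It is smooth, has positive curvature everywhere, and contains no line segment.

**Lemma 9** [15] *Let $g$ be continuous and semialgebraic on $[0,\delta)\times I$, where $I$ is an open interval. For all $\eta_0$ in a dense open subset of $I$, there are an integer $d\ge1$ and a function $E$, analytic near $(0,\eta_0)$, such that $g(\nu,\eta)=E(\nu^{1/d},\eta)$ near $(0,\eta_0)$.*

### 2.3 The Boundary of an Admissible Body

Throughout this subsection, $B\subset\mathbb R^3$ is an admissible convex body. It is semialgebraic, since $x\in B$ if and only if $w=(1,x,0)$ satisfies $ww^T\in\mathcal{HD}^*_{\mathcal H_B\times\mathbb R_+}$. An *arc* means a connected one-dimensional semialgebraic analytic submanifold. Let $R$ be the set of boundary points of $B$ with more than one supporting plane.

**Lemma 10** *Every arc contained in $R$ is a line segment.*

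*Proof* Suppose that an arc $\Gamma\subseteq R$ is not straight. At each of its points, the inner normal cone of $B$ is pointed and orthogonal to the tangent of $\Gamma$. It therefore has exactly two unit generators $n_1,n_2$. They can be chosen semialgebraically, so they are continuous outside a finite set.

Take as origin a point of continuity at which $\Gamma$ has nonzero curvature. Use linear coordinates $(z,y_1,y_2)$, where $y_i=\langle n_i(0),\cdot\rangle$. Near the origin, $\Gamma$ is the graph of

$$y=\varphi(z)=z^2(\kappa_1,\kappa_2)+O(z^3),$$

with $\kappa_1,\kappa_2\ge0$ not both zero. We may assume $\kappa_1=1$. We claim that

$$B_k=\{(z,y)\mid(z/k,y/k^2)\in B\}\ \to\ G=\{y_1\ge z^2,\ y_2\ge\kappa_2z^2\}.$$

If $(z_k,y^k)\in B_k$, then

$$\big\langle n_i(z_k/k),\,(0,\,y^k-k^2\varphi(z_k/k))\big\rangle\ge0,\qquad i=1,2.$$

Hence all cluster points lie in $G$.

Conversely, let $w\in\mathbb R^2$ have positive entries. Every nonzero inner normal at the origin is positive on $(0,w)$, so $(0,\lambda w)\in\operatorname{int}B$ for some $\lambda>0$. For fixed $z$ and large $k$, we then have $(z/k,\varphi(z/k)+\lambda w)\in B$. By convexity, $(z,k^2\varphi(z/k)+w)\in B_k$. The limits of these points are dense in $G$, which proves the claim.

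By Lemma 4, $G$ is admissible. Contracting $y_2$ and using Lemma 4 again shows that $\{y_1\ge z^2,\ y_2\ge0\}$ is admissible. This contradicts Lemma 7(ii). □

**Lemma 11** *If a connected relatively open subset $S$ of $\partial B$ is an analytic surface of positive Gaussian curvature, then $S$ lies on a quadric.*

*Proof* Fix a point of $S$. Choose affine coordinates $(x,y)\in\mathbb R^2\times\mathbb R$ centered there, in which $B$ is locally the epigraph of

$$h(x)=\|x\|^2+c(x)+O(\|x\|^4).$$

By Lemma 8, it suffices to show that $\|x\|^2$ divides the cubic form $c$.

By convexity, $y>0$ on $B\setminus\{0\}$. The local expansion and compactness give a constant $C$ such that $\|x\|^2\le Cy$ and $\|x\|^2\le y+Cy^{3/2}$ on $B$. Put

$$B_k=\{(x,y)\mid(x/k,y/k^2)\in B\},\qquad h_k(x)=k^2h(x/k),\qquad r_k=k(y-\|x\|^2).$$

Then

$$\|x\|^2\le Cy\quad\text{and}\quad r_k\ge-Cy^{3/2}\quad\text{on }B_k,\tag{3}$$

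and $k(h_k(x)-\|x\|^2)\to c(x)$ uniformly on bounded sets.

Let $\mathcal P$ be the family of polynomials

$$f(x,\tau)=q(x,\|x\|^2,\tau)+\kappa\,c(x),\qquad\deg q\le2,\quad\kappa>0,$$

that are nonnegative on $\mathbb R^2\times\mathbb R_+$. We show that $\mathcal P$ has an SOS space.

Fix such an $f$ and write $w=(x,y,\tau)$. Let $\delta_k\ge0$ be the least number for which the quadratic polynomial

$$f_k=q+\kappa r_k+\delta_k(1+\|w\|^2)$$

is nonnegative on $B_k\times\mathbb R_+$. We claim that $\delta_k\to0$. Otherwise there are $\delta>0$ and, along a subsequence, points $w_k\in B_k\times\mathbb R_+$ with

$$q(w_k)+\kappa r_k(w_k)\le-\delta(1+\|w_k\|^2).\tag{4}$$

After passing to a further subsequence, there are two cases.

When $w_k\to(x,y,\tau)$, we have $y_k\ge h_k(x_k)$ for large $k$, so $r_k(w_k)\ge c(x)+o(1)$. By (4), $r_k(w_k)$ is also bounded above, so $y=\|x\|^2$. Then (4) gives $f(x,\tau)\le-\delta$, a contradiction.

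When $\|w_k\|\to\infty$, (3) allows us to assume that $w_k/\|w_k\|\to(0,y,\tau)$ with $y,\tau\ge0$. Let $q_2$ be the homogeneous part of $q$ of degree two. Dividing (4) by $\|w_k\|^2$ and using (3) gives $q_2(0,y,\tau)\le-\delta$. But for any $x$ with $\|x\|^2=y$,

$$q_2(0,y,\tau)=\lim_{s\to\infty}s^{-4}f(sx,s^2\tau)\ge0.$$

This proves the claim.

By Lemma 1, the nonnegative quadratic polynomials on the sets $B_k\times\mathbb R_+$ have SOS spaces of one fixed dimension. Pull these spaces back by $(x,\tau)\mapsto(x,h_k(x),\tau)$ when $x/k$ lies in a fixed small disk about zero, and by the constant map to the origin elsewhere. The pullbacks of $f_k$ converge pointwise to $f$. By Lemma 2(i), $\mathcal P$ has an SOS space.

The family $\mathcal P$ is closed under the substitutions of Lemma 5. Indeed, $\|\lambda x+\xi\|^2$ is affine in $(x,\|x\|^2)$, and $c(\lambda x+\xi)-\lambda^3c(x)$ has degree at most two. Lemmas 5 and 6 now show that $F_2\notin\mathcal P$.

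Write $c(x)=\|x\|^2\ell(x)+\operatorname{Re}(\gamma\zeta^3)$, with $\ell$ linear and $\gamma\in\mathbb C$. If $\gamma\ne0$, a rotation of the coordinates $x$ makes $\gamma$ real and negative. The choice

$$\kappa=2/|\gamma|,\qquad q=y^2+(1-3\tau)y+4\tau^2+4\tau-\kappa y\,\ell(x)$$

then gives $F_2\in\mathcal P$. Hence $\gamma=0$. □

## 3 Quadratic Programming over a Truncated Cone

We begin with a restriction on the faces of a liftable convex cone.

**Theorem 1** *Let $\mathcal C$ be a closed convex cone for which $\mathcal{HD}_{\mathcal C}$ is semidefinite representable. Let $\mathcal K\ne\mathcal C$ be a face of pointed dimension $n+1\ge4$. Then $\mathcal K$ is linearly isomorphic to $\mathcal{SOC}(n)\times\mathbb R^m$ for some $m\ge0$.*

*Proof* The main step is to show that every admissible convex body $B\subset\mathbb R^3$ is an ellipsoid.

Partition $\partial B$ into finitely many connected semialgebraic analytic submanifolds, called cells, each contained in $R$ or disjoint from it. The two-dimensional cells are open in $\partial B$ and have nonnegative Gaussian curvature. There are two cases: (i) this curvature vanishes identically; (ii) it is positive somewhere.

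For case (i): The unit normals at points of two-dimensional cells form a null set of the sphere, by Sard's theorem. Along an arc disjoint from $R$, they form a semialgebraic set of dimension at most one. Along an arc in $R$, they lie on a great circle, by Lemma 10. Thus almost every linear function attains its minimum over $B$ at one of the finitely many zero-dimensional cells. It follows that $B$ is a polytope.

Place a vertex at the origin and an incident edge along the positive $x_1$-axis, with the two facets through that edge given by $x_2\ge0$ and $x_3\ge0$. There is at least one other facet through the origin, and each such facet is given by an inequality $x_1+\alpha_2x_2+\alpha_3x_3\ge0$. Hence the images of $B$ under $\operatorname{diag}(k,k^2,k^2)$ converge to $\mathbb R^3_+$. This contradicts Lemmas 4 and 7(i).

For case (ii): By Lemma 11, an open piece of $\partial B$ lies on a positively curved quadric $Q$. Let $\Sigma$ be the closure of the interior of $Q\cap\partial B$ relative to $\partial B$. If $\Sigma=\partial B$, then $\partial B$ is a compact component of $Q$, and $B$ is an ellipsoid.

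Suppose that $\Sigma\ne\partial B$. The relative boundary of $\Sigma$ is semialgebraic and nowhere dense, and it disconnects the topological sphere $\partial B$. It therefore has dimension one. So it contains an arc $\Gamma$ with $\Sigma$ on one side and $\partial B\setminus\Sigma$ on the other.

Near a point of $\Gamma$, write $B$ as the epigraph of a convex semialgebraic function $h$, with the vertical axis pointing into the interior of $B$. The tangent plane of $Q$ at that point is a limit of supporting planes of $B$, so it is not vertical. Thus $Q$ is locally the graph of an analytic function $h_Q$, whose Hessian is positive definite.

Choose analytic semialgebraic coordinates $(\nu,\eta)$ on the domain of $h$ in which $\Sigma$ is given by $\nu\le0$. By Lemma 9, after moving to a suitable point of $\Gamma$, which we take as the origin,

$$h=h_Q+\nu_+^\beta\,E(\nu_+^{1/d},\eta),\qquad c=E(0,0)\ne0,\tag{5}$$

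with $E$ analytic. Since $h$ is locally Lipschitz, $\beta\ge1$. Subtracting an affine function from $h$ and $h_Q$, choosing linear coordinates $(s,z)$ on the domain and rescaling $\nu$, we may assume that

$$h_Q=s^2+z^2+O(\|(s,z)\|^3),\qquad\nu=s+O(\|(s,z)\|^2).$$

We exclude three ranges of $\beta$.

When $\beta=1$, the function $h$ is not differentiable along $\Gamma$ near the origin. By Lemma 10, this part of $\Gamma$ is a line segment. But $Q$ contains no segment.

When $1<\beta\le2$, the functions $k^2h(k^{-2/\beta}s,z/k)$ converge uniformly on bounded sets to

$$z^2+c\,s_+^\beta\quad(\beta<2),\qquad\text{or}\qquad z^2+s^2+c\,s_+^2\quad(\beta=2).$$

The limit is convex, and its epigraph is admissible by Lemma 4. If $c>0$, this contradicts Lemma 7(iii). If $c<0$, convexity forces $\beta=2$ and $c\ge-1$. Replacing $s$ by $-s$ turns the limit into $z^2+(1+c)s^2+|c|s_+^2$, and Lemma 7(iii) again gives a contradiction.

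When $\beta>2$, the last term in (5) has second derivatives of order $O(\nu^{\beta-2})$. Near the origin, on the side $\nu>0$, the function $h$ is therefore analytic with positive definite Hessian. By Lemma 11, its graph there lies on a positively curved quadric $Q'=\{q'=0\}$. The analytic function $q'(s,z,h_Q(s,z))$ is $O(\nu^\beta)$ for $\nu>0$, so it is divisible by $\nu^3$.

Take two distinct points of $\Gamma$ near the origin and any third point of $Q$. Since $Q$ contains no line, these points span a plane that cuts $Q$ in a nondegenerate conic. On this conic $q'$ has two zeros of multiplicity at least three. By Bézout's theorem, it vanishes on the whole conic. Hence $Q\subseteq Q'$, and these two smooth surfaces coincide near the origin. This gives $h=h_Q$ there, contradicting (5).

Thus every admissible convex body in $\mathbb R^3$ is an ellipsoid.

We now turn to the face $\mathcal K$, and recall that $\mathcal C\cap\operatorname{span}\mathcal K=\mathcal K$. Choose $e\in\mathcal C\setminus\mathcal K$ and put

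$$\mathcal C_k=\{(v,\tau)\in\operatorname{span}\mathcal K\times\mathbb R\mid v+\tau e/k\in\mathcal C\}.$$

These cones are isomorphic to a fixed section of $\mathcal C$, and they contain $\mathcal K\times\mathbb R_+$. They contain no point with $\tau<0$. Otherwise $v=(v+\tau e/k)+(-\tau e/k)$ would lie in the face $\mathcal K$, forcing $e\in\mathcal K$. It follows that $\mathcal C_k\to\mathcal K\times\mathbb R_+$, and this cone is liftable by Lemma 3.

Write $\mathcal K\cong\mathcal H_B\times\mathbb R^m$, where now $B\subset\mathbb R^n$ is a convex body with the origin in its interior. By Lemma 3(i), every section of $B$ by a three-dimensional linear subspace is admissible, and hence is an ellipsoid.

Let $\phi$ be the gauge of $B$. The gauge of an ellipsoid with the origin in its interior is the sum of a linear function and an inner-product norm. Applying this on each three-dimensional subspace, we see that the odd part of $\phi$ is linear and its even part is a norm satisfying the parallelogram law. Thus $\phi(x)=\ell(x)+\|Ax\|$, with $\ell$ linear and $A$ invertible. Consequently,

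$$\mathcal H_B=\{(t,x)\mid\|Ax\|\le t-\ell(x)\}\cong\mathcal{SOC}(n).\qquad\square$$

We can now state the main result.

**Theorem 2** *Let $\mathcal K\subseteq\mathbb R^N$ be a closed convex cone with nonempty interior and pointed dimension $n+1\ge4$. Let $a\in\mathcal K^*\setminus\{0\}$, let $0\le l<u\le\infty$, and put*

$$\mathcal F=\{v\in\mathcal K\mid l\le a^Tv\le u\}.$$

*Then $\mathcal D^*_{\mathcal F}$, or equivalently $\mathcal D_{\mathcal F}$, is semidefinite representable if and only if*

$$\mathcal K=\{v\mid Pv\in\mathcal{SOC}(n)\}$$

*for some $P\in\mathbb R^{(n+1)\times N}$ of full row rank. In that case, let*

$$\hat P=[\,0\ \ P\,],\qquad J=\operatorname{diag}(1,-I_n),\qquad b=\begin{bmatrix}-l\\a\end{bmatrix},\qquad\bar b=\begin{bmatrix}u\\-a\end{bmatrix},$$

*with $\bar b=e_1$ when $u=\infty$. Then*

$$\mathcal D^*_{\mathcal F}=\left\{U\in\mathcal S^{N+1}_+\ \middle|\ \begin{array}{l}\hat PUb\in\mathcal{SOC}(n),\quad\hat PU\bar b\in\mathcal{SOC}(n),\\ b^TU\bar b\ge0,\quad J\bullet(\hat PU\hat P^T)\ge0\end{array}\right\}.\tag{6}$$

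*Proof* Since $\mathcal F$ is nonempty,

$$\mathcal H_{\mathcal F}=\{w=(t,v)\mid v\in\mathcal K,\ b^Tw\ge0,\ \bar b^Tw\ge0\}.$$

If $u<\infty$, replace $t$ by the new coordinate $t'=\bar b^Tw$. Then $b^Tw$ is a positive multiple of $a^Tv-\frac{l}{u-l}t'$, and both sides of (6) transform by the same congruence. We may therefore assume that $u=\infty$, so that

$$\mathcal H_{\mathcal F}=\{(t,v)\mid t\ge0,\ v\in\mathcal K,\ a^Tv\ge lt\}.$$

["Only if" part] The cone $\{0\}\times\mathcal K$ is a proper face of $\mathcal H_{\mathcal F}$, so Theorem 1 applies.

["If" part] The right-hand side of (6) is a convex cone containing $ww^T$ for all $w\in\mathcal H_{\mathcal F}$. It therefore contains $\mathcal D^*_{\mathcal F}$. For the reverse inclusion, write $a=P^Tc$ with $c\in\mathcal{SOC}(n)\setminus\{0\}$.

When $c=e_1$, the quantity $a^Tv$ is the radius, and (6) is the description of $\mathcal D^*_{\mathcal F}$ in [11, Theorem 1].

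When $c$ is an interior point, there is an automorphism $A$ of $\mathcal{SOC}(n)$ with $A^Te_1=c$, and $A^TJA$ is a positive multiple of $J$. Replacing $P$ by $AP$ reduces this case to the previous one.

When $c$ is a boundary point, put $c_k=c+e_1/k$. Let $\mathcal F_k$ and $b_k=b+\hat P^Te_1/k$ be the corresponding data. Take $U$ in the right-hand side of (6), and put $Y=\hat PU\hat P^T$. From $Y\succeq0$ and $J\bullet Y\ge0$ we get

$$\sum_{i>1}Y_{i1}^2\le Y_{11}\sum_{i>1}Y_{ii}\le Y_{11}^2,$$

so $Ye_1\in\mathcal{SOC}(n)$. Hence

$$\hat PUb_k=\hat PUb+\tfrac1kYe_1\in\mathcal{SOC}(n),\qquad b_k^TU\bar b=b^TU\bar b+\tfrac1ke_1^T\hat PU\bar b\ge0.$$

By the interior case, $U=\sum_iw_{ik}w_{ik}^T$ with $w_{ik}\in\mathcal H_{\mathcal F_k}$. Carathéodory's theorem bounds the number of terms, and $\operatorname{tr}U$ bounds their squared norms. Along a subsequence, the $w_{ik}$ converge to vectors of $\mathcal H_{\mathcal F}$. Thus $U\in\mathcal D^*_{\mathcal F}$. □

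*Remark 1* The negative part also excludes relaxations that are exact only in optimal value. Suppose that a semidefinite representable set $\mathcal R\subseteq\mathcal S^{N+1}$, independent of the objective, gives the value of (1) for every quadratic objective. Then the dual cone of $\mathcal R$ is $\mathcal D_{\mathcal F}$, which is therefore semidefinite representable.

The first corollary concerns the choice of norm in [11].

**Corollary 1** *Let $\phi$ be a norm on $\mathbb R^n$, $n\ge3$, and let $0\le l<u\le\infty$. For $\mathcal F=\{(r,x)\mid\phi(x)\le r,\ l\le r\le u\}$, the cone $\mathcal D^*_{\mathcal F}$ is semidefinite representable if and only if $\phi$ comes from an inner product. For the $p$-norm, this means $p=2$.*

*Proof* The epigraph of $\phi$ is isomorphic to $\mathcal{SOC}(n)$ exactly when the unit ball is an ellipsoid. Apply Theorem 2. □

The second corollary keeps the Euclidean norm and lets the direction of the linear constraints vary.

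**Corollary 2** *Let $n\ge3$ and $0\le l<u\le\infty$. Let $a\in\mathbb R^{n+1}$ satisfy $a^Tv>0$ for some $v\in\mathcal{SOC}(n)$. For $\mathcal F=\{v\in\mathcal{SOC}(n)\mid l\le a^Tv\le u\}$, the cone $\mathcal D^*_{\mathcal F}$ is semidefinite representable if and only if $a\in\mathcal{SOC}(n)$.*

*Proof* Apply Theorem 2 to $\mathcal K=\{v\in\mathcal{SOC}(n)\mid a^Tv\ge0\}$, which defines the same set $\mathcal F$. If $a\in\mathcal{SOC}(n)$, then $\mathcal K=\mathcal{SOC}(n)$. Otherwise $\mathcal K$ is a pointed full-dimensional cone with a face of dimension $n$, whereas the proper faces of $\mathcal{SOC}(n)$ have dimension at most one. □

*Remark 2* A product of two or more nonzero pointed closed convex cones, of total dimension at least four, is not a second-order cone. Theorem 2 therefore excludes a representation of (2) over any such product. This includes products of second-order cones, which arise in the reformulations of [7] and were one motivation for [11].

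*Remark 3* The condition $n\ge3$ in Theorems 1 and 2 cannot be weakened. Let $\mathcal K\subset\mathbb R^3$ be the epigraph of the $1$-norm on $\mathbb R^2$. Then $\mathcal H_{\mathcal F}$ is a finite union of four-dimensional simplicial cones. As in [1], $\mathcal D^*_{\mathcal F}$ is a finite sum of linear images of the doubly nonnegative cone of order four, so it is semidefinite representable.

## 4 Concluding Remarks

In pointed dimension at least four, the representation found by Jin et al. for a truncated second-order cone has no semidefinite counterpart for any other closed convex cone, apart from linear changes of coordinates and free variables. The result concerns exact formulations that do not depend on the objective. It does not exclude approximations or efficient algorithms of other kinds.

Two questions are not settled here. In pointed dimension three, both circular and polyhedral cones admit representations, and we have not classified the remaining cones. Also, Theorem 1 restricts only proper faces, so it does not decide whether the cone over a strictly convex body is itself liftable.

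## References

[1] Anstreicher, K.M., Burer, S.: Computable representations for convex hulls of low-dimensional quadratic forms. Math. Program. **124**, 33–43 (2010)

[2] Benzécri, J.-P.: Sur les variétés localement affines et localement projectives. Bull. Soc. Math. France **88**, 229–332 (1960)

[3] Bettiol, R.G., Kummer, M., Mendes, R.A.E.: Convex algebraic geometry of curvature operators. SIAM J. Appl. Algebra Geom. **5**, 200–228 (2021)

[4] Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)

[5] Bodirsky, M., Kummer, M., Thom, A.: Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312

[6] Burer, S., Anstreicher, K.M.: Second-order-cone constraints for extended trust-region subproblems. SIAM J. Optim. **23**, 432–451 (2013)

[7] Burer, S., Dong, H.: Representing quadratically constrained quadratic programs as generalized copositive programs. Oper. Res. Lett. **40**, 203–206 (2012)

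[8] Burer, S., Yang, B.: The trust region subproblem with non-intersecting linear constraints. Math. Program. **149**, 253–264 (2015)

[9] Fawzi, H., Gouveia, J., Parrilo, P.A., Robinson, R.Z., Thomas, R.R.: Positive semidefinite rank. Math. Program. **153**, 133–177 (2015)

[10] Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. **38**, 248–264 (2013)

[11] Jin, Q., Tian, Y., Deng, Z., Fang, S.-C., Xing, W.: Exact computable representation of some second-order cone constrained quadratic programming problems. J. Oper. Res. Soc. China **1**, 107–134 (2013)

[12] Netzer, T., Plaumann, D.: Geometry of Linear Matrix Inequalities. Birkhäuser, Cham (2023)

[13] Nishijima, M.: Copositive and completely positive cones over symmetric cones of rank at least 5. arXiv:2602.23725 (2026)

[14] Nomizu, K., Sasaki, T.: Affine Differential Geometry. Cambridge University Press, Cambridge (1994)

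[15] Pawłucki, W.: Le théorème de Puiseux pour une application sous-analytique. Bull. Polish Acad. Sci. Math. **32**, 555–560 (1984)

[16] Scheiderer, C.: Spectrahedral shadows. SIAM J. Appl. Algebra Geom. **2**, 26–44 (2018)

[17] Sturm, J.F., Zhang, S.: On cones of nonnegative quadratic functions. Math. Oper. Res. **28**, 246–267 (2003)
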